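# A Short Proof of the Orthogonality Theorem for Variational Inequality Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonality theorem of Magnanti and Perakis concerns variational inequalities with a strongly-f-monotone (co-coercive) problem function. Its first part says that a subsequence of iterates satisfying an orthogonality condition can accumulate only at solutions. Its second part uses a nonincreasing potential to obtain convergence of all the iterates. We prove each part by writing one inequality and reading it twice. In the first part, this inequality replaces both computations in the shortest earlier argument we know, which comes from the theory of paramonotone maps. In the second part, we assume that the potential attached to a solution is continuous at that solution. The 1993 proof uses this assumption without stating it, and we show that the conclusion is false without it.

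**Subject Classification:** Nonlinear programming: variational inequalities, convergence of algorithms.

## 1 Introduction

Let $K\subseteq R^n$ be closed and convex, and let $f:K\to R^n$. The associated variational inequality is

$$VI(f,K):\quad \text{find } z\in K \text{ such that } f(z)^t(x-z)\ge 0\quad \forall x\in K. \tag{1}$$

Magnanti and Perakis [9] introduced the orthogonality theorem as a common convergence proof for projection, Frank-Wolfe and other methods for this problem. Its main hypothesis is that $f(x^k)^t(x^k-z)$ tends to zero along a subsequence of the iterates $x^k$, for one solution $z$. A journal article on the theorem followed [10]. Our comments on wording concern the working paper [9]; we have not compared it with the text of [10].

The closest related work concerns paramonotone maps, which go back to Bruck [4] and were developed by Censor, Iusem and Zenios [5] and by Iusem [8]. For these maps, a feasible point $x$ with $f(x)^t(x-z)\le0$ for some solution $z$ is itself a solution. Crouzeix, Marcotte and Zhu [7] study related conditions for cutting-plane methods. Bello Cruz and Iusem [3] give a version for sequences, restated in [2, Proposition 2.8]. Since strongly-f-monotone maps are continuous and paramonotone, this literature already supplies a shorter proof of the first part of the theorem than the one in [9].

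That proof makes two computations. The first shows that $f$ has the same value at an accumulation point as at $z$, and the second verifies (1) at the accumulation point. We observe that the second computation, if done before the two values are known to agree, contains the first as a special case. A single line then does the work of both. The idea of equating the two values belongs to the earlier authors, and since their argument is already short, the saving is modest. For the second part of the theorem we use the classical argument for Fejér monotone sequences (see [1, Chapter 5]).

Section 2 recalls the earlier arguments and gives our proof, which uses none of the cited results. Section 3 shows that the second part, as printed in [9], needs a continuity hypothesis on the potential. It also gives a sharp estimate that holds without that hypothesis.

## 2 The Orthogonality Theorem

Throughout, $\|\cdot\|$ is the Euclidean norm and "solution" means a solution of (1). Two conditions on the problem function enter the discussion.

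a. The function $f$ is **strongly-f-monotone** if, for some $a>0$,

$$[f(x)-f(x')]^t(x-x')\ge a\|f(x)-f(x')\|^2\quad\forall x,x'\in K. \tag{2}$$

b. The function $f$ is **paramonotone** if the left side of (2) is always nonnegative and vanishes only when $f(x)=f(x')$.

For comparison, we first outline the two earlier arguments. In both, $z$ is a solution, $f(x^{k_j})^t(x^{k_j}-z)\to0$, and $x^*$ is an accumulation point of $\{x^{k_j}\}$.

**1. The original argument** (Magnanti and Perakis [9]). A chain of inequalities gives $f(x^{k_j})\to f(z)$. It follows that $f(x^{k_j})^tx^{k_j}\to f(z)^tz$, and then that $f(x^{k_j})^t(x-x^{k_j})\to f(z)^t(x-z)\ge0$ for each $x\in K$. A fourth passage to the limit transfers this inequality to $x^*$.

**2. The paramonotone argument** (see [3], [5], [8]). Continuity gives $f(x^*)^t(x^*-z)=0$. By monotonicity and (1),

$$0=f(x^*)^t(x^*-z)\ge f(z)^t(x^*-z)\ge0. \tag{3}$$

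Equality therefore holds throughout, and paramonotonicity gives $f(x^*)=f(z)$. A second appeal to (1) yields

$$f(x^*)^t(x-x^*)=f(z)^t(x-z)+f(z)^t(z-x^*)=f(z)^t(x-z)\ge0. \tag{4}$$

We now state the theorem. Conditions (a)–(d) are those of [9], and (e) is the one used tacitly in the proof given there.

**The Orthogonality Theorem**

Let $T:K\to K$ and $y\in K$, and put $x^k=T^k(y)$. Suppose that

(a) $f(x^{k_j})^t(x^{k_j}-z)\to0$ for some solution $z$ and some subsequence $\{x^{k_j}\}$;

(b) $f$ is strongly-f-monotone.

**I.** Then all accumulation points of $\{x^{k_j}\}$ are solutions.

**II.** Suppose in addition that a real-valued potential $L$ has the following properties for each solution $w$:

(c) $L(w,w)=0$, and there is a $d_w>0$ with $|L(x,w)|\ge d_w\|x-w\|^2$ for all $x\in K$;

(d) $|L(x^{k+1},w)|\le|L(x^k,w)|$ for all $k\ge0$;

(e) $L(\cdot,w)$ is continuous at $w$.

Then the whole sequence $\{x^k\}$ is bounded and converges to a solution.

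**Proof: I.** By (2) and Cauchy's inequality, $\|f(x)-f(x')\|\le\|x-x'\|/a$, so $f$ is continuous. An accumulation point $x^*$ of $\{x^{k_j}\}$ lies in the closed set $K$, and so (a) gives $f(x^*)^tx^*=f(x^*)^tz$. Since $z$ is a solution,

$$f(x^*)^t(x-x^*)=f(x^*)^t(x-z)\ \ge\ [f(x^*)-f(z)]^t(x-z)\quad\forall x\in K. \tag{5}$$

At $x=x^*$, (5) and (2) give $0\ge a\|f(x^*)-f(z)\|^2$. Hence the right side of (5) is zero for every $x$, and (5) says that $x^*$ is a solution.

**II.** By (c) and (d), every solution $w$ satisfies

$$d_w\|x^k-w\|^2\le|L(x^m,w)|\quad\text{whenever }k\ge m. \tag{6}$$

With $w=z$ and $m=0$, this shows that $\{x^k\}$ is bounded. Thus $\{x^{k_j}\}$ has an accumulation point $x^*$, which is a solution by part I. Now take $w=x^*$. There are iterates $x^m$ arbitrarily close to $x^*$, so by (e) and $L(x^*,x^*)=0$ we can choose $m$ to make the right side of (6) as small as we please. Hence $x^k\to x^*$. □

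**Remarks:**

1. Part I takes one limit where the original argument takes four. Compared with the paramonotone argument, (5) replaces both (3) and (4). The separate appeal to monotonicity and the intermediate identity $f(z)^t(x^*-z)=0$ are no longer needed.

2. The original proof also gives information about subsequences with no accumulation point. The same device recovers it, with a rate. For $p\in K$, put $g(p)=f(p)^t(p-z)$. As in (5),
$$f(p)^t(x-p)+g(p)=f(p)^t(x-z)\ge[f(p)-f(z)]^t(x-z)\quad\forall x\in K.$$
At $x=p$, this and (2) give $\|f(p)-f(z)\|^2\le g(p)/a$. Under (a) and (b), therefore, $f(x^{k_j})\to f(z)$. The displayed equality then gives $f(x^{k_j})^t(x-x^{k_j})\to f(z)^t(x-z)\ge0$.

3. The closing remark of [9] mentions the more general problem of finding $z\in K$ with $f(z)^t(x-z)+F(x)-F(z)\ge0$ for all $x\in K$, where $F$ is continuous and convex. For this problem, replace the limit in (a) by $f(x^{k_j})^t(x^{k_j}-z)+F(x^{k_j})-F(z)\to0$. Then (5) becomes
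$$f(x^*)^t(x-x^*)+F(x)-F(x^*)=f(x^*)^t(x-z)+F(x)-F(z)\ge[f(x^*)-f(z)]^t(x-z),$$
and the rest of the proof is unchanged.

## 3 On the continuity condition

The statement in [9] omits (e). The proof there uses it in concluding that the potential tends to $L(x^*,x^*)$ because $x^*$ is an accumulation point. The same requirement is familiar as one of the axioms for Bregman functions (Censor and Lent [6]).

Condition (e) holds for the three kinds of potential proposed in the remarks following the theorem in [9]:

- the squared distance $\|x-w\|^2$;
- the Bregman distance $h(w)-h(x)-\nabla h(x)^t(w-x)$ of a continuously differentiable function $h$;
- the difference $F(x)-F(w)$ for a continuous objective $F$.

Without (e), the following weaker conclusion remains.

**Proposition 3.1:**

Assume only (a)–(d). Then $\{x^k\}$ is bounded, and each accumulation point $x^*$ of $\{x^{k_j}\}$ is a solution satisfying

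$$d_{x^*}\limsup_{k\to\infty}\|x^k-x^*\|^2\ \le\ \inf_{r>0}\ \sup\{|L(x,x^*)|:\ x\in K,\ \|x-x^*\|\le r\}. \tag{7}$$

**Proof:** Part I, inequality (6) and boundedness were all proved without (e). Given $r>0$, choose $m$ with $\|x^m-x^*\|\le r$ and apply (6) with $w=x^*$. Take the upper limit in $k$ and then the infimum over $r$. □

Under (e), the right side of (7) is zero. Otherwise the iterates need not converge, even when $f$ and $T$ are very regular.

**Proposition 3.2:**

Conditions (a)–(d) do not imply that $\{x^k\}$ converges, even if $K$ is compact, $f$ is constant, and $T$ is a smooth map whose fixed points are exactly the solutions. Moreover, the two sides of (7) can be equal and positive.

**Proof:** Write points of $R^3$ as $x=(\zeta,v)$, with $\zeta$ complex and $v$ real. Let

$$K=\{(\zeta,v):|\zeta|\le1,\ 0\le v\le1\},\qquad f(\zeta,v)=(0,1),\qquad T(\zeta,v)=\Big(e^{iv}\zeta,\ \frac{v}{1+v}\Big).$$

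The constant function $f$ satisfies (b), and $T$ maps $K$ into $K$. The solutions and the fixed points of $T$ are both exactly the points of $K$ with $v=0$.

Starting from $y=(1,1)$, induction gives

$$x^k=\Big(e^{iH_k},\ \frac1{k+1}\Big),\qquad H_k=\sum_{l=1}^k\frac1l .$$

For every solution $z$ we have $f(x^k)^t(x^k-z)=1/(k+1)$, so (a) holds along the whole sequence.

For a solution $w$ and $x=(\zeta,v)\in K$, define

$$L(x,w)=\begin{cases}0&\text{if }x=w,\\ 4+v^2&\text{if }x\ne w.\end{cases}$$

The unit disc has diameter 2, so (c) holds with $d_w=1$. The map $T$ fixes $w$ and never increases $v$. Hence $0\le L(T(x),w)\le L(x,w)$ for all $x\in K$, which gives (d).

The angles $H_k$ tend to infinity while their increments tend to zero. The accumulation points of $\{x^k\}$ therefore form the entire circle $\{(\zeta,0):|\zeta|=1\}$, and the sequence does not converge. For any $x^*$ on this circle, the opposite point is also an accumulation point, so the left side of (7) equals 4. The right side equals 4 by the definition of $L$. □
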